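# Counting a Bounded Number of Factors under Uncorrelated but Dependent Errors: the Minimal Signal Strength Is $2+\sqrt\rho$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Guo and Zheng identified $1+\sqrt\rho$ as the minimal size of the $K$th population correlation eigenvalue for estimating the number $K$ of factors when $p/n\to\rho$. Their errors are linear transforms of independent variables. We determine the price of dropping this assumption. We consider i.i.d. observations, a bounded number of factors independent of the errors, and a bound on the $q$th moments of one-dimensional projections, $q>2$. The error covariance is diagonal or, more generally, dominated by the diagonal of the total covariance. The joint law of the errors is otherwise arbitrary and unknown. We show that the minimal signal strength becomes exactly $2+\sqrt\rho$. Below this level, for a sufficiently large moment bound, no estimator is uniformly consistent, even when the error is a mixture of two Gaussian vectors and has identity covariance. Above it, an estimator that reweights the observations by a convex program is uniformly consistent for every moment bound. In contrast, for a large enough moment bound, no function of the sample covariance or correlation matrix is uniformly consistent even at signal strength $n^{2/q}$.

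## 1 Introduction

Factor models describe the correlations among many economic or financial variables through a few common factors, and the number $K$ of these factors has to be estimated. Let $R$ be the $p\times p$ population correlation matrix and $n$ the sample size, with $p/n\to\rho\in(0,\infty)$. Fan, Guo and Zheng (2022) gave conditions under which $K$ equals the number of eigenvalues of $R$ above one, and proposed adjusted correlation thresholding (ACT) to estimate it. They identified
$$\lambda_K(R)>1+\sqrt\rho$$
as the minimal signal for methods based on sample correlation eigenvalues.

Their population result concerns only second moments. Their sampling theory also requires the error vector to be $\Psi^{1/2}e$, where $e$ has independent entries. This excludes, for example, uncorrelated errors whose volatilities rise together in a crisis.

The related literature falls into three groups. The first studies strong factors. The criteria of Bai and Ng (2002) and Ahn and Horenstein (2013) permit dependent errors, and Yu, He and Zhang (2019) and Cen, Yan and Cho (2026) permit heavy tails, but the signal eigenvalues are of order $p$. Closest to our question, Hu, Xie, Zhang and Zhou (2025) separate true from spurious factors in elliptical models. They require the signal eigenvalues to diverge faster than the largest squared radius in the sample.

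The second group gives sharp constants for structured noise. Baik and Silverstein (2006) located the spectral transition for independent entries. Onatski, Moreira and Hallin (2013) and Perry, Wein, Bandeira and Moitra (2018) proved matching impossibility results for Gaussian data. Hong, Yang, Fessler and Balzano (2023) found optimal weights for observations with unequal noise variances. Chafaï and Tikhomirov (2018) obtained the usual spectral edges for dependent coordinates, provided that norms of projections concentrate.

The third group estimates the covariance matrix under moment conditions alone; see Srivastava and Vershynin (2013) and Abdalla and Zhivotovskiy (2022). Its operator norm bounds are proportional to the largest eigenvalue, with constants that grow with the moment bound. They do not give a sharp threshold, or one that is free of the moment bound.

Does the level $1+\sqrt\rho$ survive when the errors are merely uncorrelated? If not, does any finite level replace it for all moment bounds? We answer both questions under Conditions C1–C3 below. These require a bounded number of factors independent of the errors, an error covariance dominated by the diagonal of the total covariance, and bounded $q$th moments of projections for some $q>2$. There are three contributions.

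- Firstly, we prove two lower bounds. For each $v<2+\sqrt\rho$, there are uncorrelated, uniformly sub-Gaussian errors for which no estimator is uniformly consistent at signal strength $v$. For estimators that use only the sample covariance matrix, including ACT, the same conclusion holds at signal strength $n^{2/q}$, with errors having bounded $q$th moments.

- Secondly, we show that $2+\sqrt\rho$ is sharp. For each $v>2+\sqrt\rho$, we construct an estimator that is uniformly consistent at signal strength $v$. It needs neither $q$ nor the moment bound, and strong and weak factors may occur together.

- Thirdly, we prove the random matrix result behind this estimator. Any such error sample can be divided, observation by observation, by numbers $d_i\ge1$ so that its normalized second moment matrix has norm below one, while the average of the $1/d_i$ is at least $1/(1+\sqrt\rho)-o_p(1)$. No concentration of norms or quadratic forms is assumed.

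Section 2 defines the model. Section 3 studies the weights. Section 4 proves the lower bounds and the consistency of the estimator, and Section 5 concludes. The results of Section 3 are proved in the Appendix.

## 2 Factor Model with Dependent Errors

Let $y_1,\dots,y_n$ be i.i.d. copies of
$$y=\alpha+Bf+\epsilon\in\mathbb R^p,\qquad p/n\to\rho\in(0,\infty).$$
Write $\Sigma=\operatorname{Cov}(y)$, $S=[\operatorname{diag}(\Sigma)]^{1/2}$ and $R=S^{-1}\Sigma S^{-1}$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are in decreasing order. Fix a known integer $r\ge1$ and constants $q>2$ and $M<\infty$.

- **Condition C1:** The vectors $f$ and $\epsilon$ are independent and centered, with $\operatorname{Cov}(f)=I_K$ and $\operatorname{Cov}(\epsilon)=\Psi\succ0$. Moreover, $\operatorname{rank}(B)=K\le r$.
- **Condition C2:** $\Psi\preceq\operatorname{diag}(\Sigma)$.
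- **Condition C3:** $E|w^TS^{-1}\epsilon|^q\le M$ and $E|a^Tf|^q\le M$ for all unit vectors $w$ and $a$.

Condition C2 is automatic for uncorrelated errors. It also follows from the condition $\|[\operatorname{diag}(\Sigma)]^{-1}\Psi\|\le1$ of Fan, Guo and Zheng. By Rosenthal's inequality, their assumptions imply C3 with $q=6$. Thus our model contains theirs when $K$ is bounded, although they also allow $K=o(p^{1/6})$.

For $v\ge1$, let $\mathcal F(v,q,M)$ be the set of models satisfying C1–C3 with either $K=0$ or $\lambda_K(R)>v$. By C2 and Weyl's inequality,
$$\lambda_{K+1}(R)\le1,\qquad B^TS^{-2}B\succeq(v-1)I_K. \tag{1}$$
In particular, $K$ is the number of eigenvalues of $R$ above one.

A possibly randomized estimator $\hat K$ is *uniformly consistent* if $\sup_{\mathcal F(v,q,M)}P(\hat K\ne K)\to0$. The *minimal signal strength* is the infimum of those $v$ for which a uniformly consistent estimator exists for every $M$.

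All limits below hold along every sequence of models in the class. Constants $C$ do not depend on $n$ or on the model.

## 3 Properties of Reweighted Sample Matrices

Put $L=\log n$, with $n$ large enough that $L\ge2$. For an $m\times p$ matrix $Z$ and $\xi\in\mathbb R^m$, define
$$d_i=e^{\xi_i},\qquad D=\operatorname{diag}(d_i),\qquad W=D^{-1}ZZ^TD^{-1}.$$
We use the two nondecreasing functions
$$g_0(t)=\frac t{1-t}+\frac{t}{L(1-t)^2}\quad(0\le t<1),\qquad g_1(t)=\frac1{\max(1-t,1/L)}-1\quad(t\ge0).$$
For $j=0,1$, let $\ell_j(x)=\int_0^xg_j(t)\,dt/t$ and
$$\Phi_j(\xi;Z)=2\sum_{i=1}^m(e^{\xi_i}-\xi_i)+\operatorname{tr}\ell_j(W),$$
where $\Phi_0=\infty$ unless $W\prec I$. We apply $\Phi_0$ to the unobserved errors and $\Phi_1$ to the data.

**Lemma 1.** *Each $\Phi_j$ is convex, with $\partial_i\Phi_j=2(d_i-1-[g_j(W)]_{ii})$. It has a unique minimizer, whose coordinates are nonnegative. For $\xi,\xi'\ge0$ in its domain,*
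$$\Phi_j(\xi')\ge\Phi_j(\xi)+\nabla\Phi_j(\xi)^T(\xi'-\xi)+|\xi'-\xi|^2. \tag{2}$$

### 3.1 Spectral properties of the reweighted errors

Fix $\delta>0$. From now on, $Z$ is the $n\times p$ matrix with rows
$$z_i=\frac{S^{-1}\epsilon_i}{\sqrt{(1+\delta)n}}.$$

**Theorem 1.** *Under C1–C3, let $\xi$ minimize $\Phi_0(\cdot\,;Z)$. Then $W\prec I$. With $Q=(I-W)^{-1}$, we have*
$$d_i=Q_{ii}+L^{-1}(Q^2-Q)_{ii}, \tag{3}$$
$$E\operatorname{tr}Q^2+E\sum_{i=1}^nd_i^2\le Cn, \tag{4}$$
$$\chi:=\frac1n\sum_{i=1}^n\frac1{d_i}\ge\frac1{1+\sqrt\rho}-o_p(1). \tag{5}$$

**Remark 1.** The use of a resolvent trace as a barrier comes from Batson, Spielman and Srivastava (2012), and was applied to random vectors by Srivastava and Vershynin (2013). Landa and Kluger (2023) use the diagonal of a resolvent to rescale matrices with independent noise entries. The point here is the choice of the cost $2(d_i-\log d_i)$. With it, the leave-one-out inequalities for the traces of the resolvent and of its square involve the error law, to leading order, only through its covariance.

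### 3.2 Estimation of the weights

Split the sample into $\lceil L^2\rceil$ blocks of equal size, ignoring the remainder. Let $\hat\sigma_{jj}$ be the median of the block sample variances of the $j$th variable, replaced by one if it is zero. Put $\hat S=\operatorname{diag}(\hat\sigma_{jj}^{1/2})$, and let $\hat Z$ have rows
$$\hat z_i=\frac{\hat S^{-1}(y_i-\bar y)}{\sqrt{(1+\delta)n}}.$$
Define
$$\hat\xi=\arg\min\Phi_1(\cdot\,;\hat Z),\qquad\hat d_i=e^{\hat\xi_i}. \tag{6}$$
Since $\ell_1$ grows only logarithmically, even strong factors have little effect on these weights.

**Theorem 2.** *Under C1–C3, the matrix $\Gamma=S\hat S^{-1}$ satisfies $\|\Gamma-I\|\le L^{-2}$ with probability tending to one, and*
$$|\hat\xi-\xi|^2=O_p(nL^{-1/2}).$$

## 4 Minimum Signals and an Optimal Estimator

### 4.1 Minimal signal strength

Suppose that $\Sigma=I+\theta uu^T$ with $|u|=1$. One unit of the eigenvalue $1+\theta$ is error variance along $u$. Dependent errors can move this unit into a small fraction of very noisy observations, where it is of almost no use.

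**Theorem 3 (Minimal signal strength).** *Let $1\le v<2+\sqrt\rho$ and $q>2$. There is $M=M(v,q,\rho)$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat K}\ \sup_{\mathcal F(v,q,M)}P(\hat K\ne K)>0,$$
*where the infimum is over all estimators. This holds already for models with $K\le1$, a Gaussian factor, $\Psi=I_p$, and an error law that mixes two centered Gaussian laws whose covariance matrices have bounded norms.*

**Proof.** Choose $\theta$ with $\max(1,v-1)<\theta<1+\sqrt\rho$. For $t\in(0,1)$, let the regime $J$ and the numbers $a_J,c_J$ be as follows.

| $J$ | probability | $a_J$ | $c_J$ |
|---|---|---|---|
| 1 | $1-t^3$ | $(1-t)/(1-t^3)$ | $0$ |
| 2 | $t^3$ | $t^{-2}$ | $t^{-3}$ |

Then $Ea_J=Ec_J=1$. Under $P_0$, let $y=\epsilon$ with $\epsilon\mid J\sim N(0,a_JI)$. For $u\in\{\pm p^{-1/2}\}^p$, define $P_u$ by
$$y=\sqrt\theta\,uf+\epsilon,\qquad\epsilon\mid J\sim N\big(0,\ a_J(I-uu^T)+c_Juu^T\big),$$
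where $f\sim N(0,1)$ is independent of $(J,\epsilon)$.

In all these models $\Psi=I$, and C3 holds with $M=t^{-3q/2}E|f|^q$. Under $P_0$ we have $K=0$. Under $P_u$ we have $K=1$ and $\lambda_1(R)=(1+\theta)/(1+\theta/p)>v$ for large $n$. Moreover, under $P_u$,
$$y\mid J\sim N\big(0,\ a_J(I+h_Juu^T)\big),\qquad h_J=\frac{\theta+c_J}{a_J}-1>0.$$
As $t\to0$, we have $h_1\to\theta-1$ and $t^3h_2^2\to0$. Hence $Eh_J^2\to(\theta-1)^2<\rho$. Fix $t$ and $\kappa<1$ such that $Eh_J^2<\kappa\rho$.

The rest is a truncated second moment argument of the kind used by Perry et al. (2018). Let $\bar P$ be the law of the sample when $u$ is drawn uniformly. Reveal $J_1,\dots,J_n$ to the statistician and divide $y_i$ by $a_{J_i}^{1/2}$. Under $P_0$, the resulting data matrix $Y$ has i.i.d. standard Gaussian entries. Under $\bar P$, it is such a matrix plus $gu^T$, where the $g_i\sim N(0,h_{J_i})$ are conditionally independent.

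The event $\Omega=\{\sum_ih_{J_i}g_i^2\le\kappa p\}$ has probability tending to one. The part of $\bar P$ coming from $\Omega$ has density
$$\Lambda=E_{g,u}\big[1_\Omega\exp(g^TYu-|g|^2/2)\big]$$
with respect to $P_0$. Let $(g',u')$ be an independent copy of $(g,u)$ given the regimes. Integrating first over $Y$ and then over $g'$ gives
$$E_0\Lambda^2\le E\big[1_\Omega\exp\{(g^Tg')(u^Tu')\}\big]\le E\exp\{\kappa p(u^Tu')^2/2\}\le(1-\kappa)^{-1/2}.$$
For the last step, write $e^{x^2/2}=Ee^{xN}$ with $N\sim N(0,1)$ and use $Ee^{su^Tu'}\le e^{s^2/(2p)}$.

If $\pi_n$ is the maximal error probability of $\hat K$, the Cauchy–Schwarz inequality yields
$$1-\pi_n\le\bar P(\hat K=1)\le(1-\kappa)^{-1/4}\pi_n^{1/2}+o(1).$$
Thus $\pi_n$ is bounded away from zero. ∎

**Remark 2.** The independence of $f$ and $\epsilon$ in C1 cannot be weakened to zero correlation. Given $J$, take independent $\epsilon\sim N(0,a_JI)$ and $f\sim N(0,c_J)$. Then $h_1=0$, $h_2=\theta/t$ and $Eh_J^2=t\theta^2$. The same proof now applies to every fixed $\theta$, so no finite signal strength suffices for all $M$.

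The next theorem shows that no adjustment of sample correlation eigenvalues can attain the level in Theorem 3.

**Theorem 4.** *Let $q>2$. There is $M=M(q,\rho)$ such that, for large $n$, every estimator that depends on the data only through the sample covariance matrix satisfies*
$$\sup_{\mathcal F(n^{2/q},q,M)}P(\hat K\ne K)\ge\frac1{1+e}.$$
*This holds already for models with $K\le1$ and diagonal $\Psi$.*

**Proof.** Put $\theta=2n^{2/q}$. Let $P_u$ be the Gaussian model with $B=\sqrt\theta u$ and $\Psi=I$, where $u\in\{\pm p^{-1/2}\}^p$. Since $\theta/p\to0$, it has $\lambda_1(R)>n^{2/q}$ for large $n$. Let $\bar P$ again be the mixture over uniform $u$.

Under $P_0$, let $y_i=\epsilon_i=e_i+\beta_is_iu_i$, where all variables are independent and
$$e_i\sim N(0,I_p),\quad\beta_i\sim\text{Bernoulli}(1/n),\quad s_i^2\sim\frac{n\theta}{n-1}\chi^2_{n-1},\quad u_i\sim\text{Unif}\{\pm p^{-1/2}\}^p.$$
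Then $\Psi=(1+\theta/p)I$ and $K=0$. Condition C3 holds because, for unit $w$,
$$E|\beta_is_iw^Tu_i|^q\le Cn^{-1}(n\theta/p)^{q/2}\le C.$$

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one $\beta_i$ is nonzero. Given this event, the data matrix has the form $Y+gu^T$, with $Y$ standard Gaussian, $u$ uniform, and $Y,g,u$ independent. The same form holds under $\bar P$.

By orthogonal invariance of $Y$, the law of the sample covariance matrix depends on $g$ only through $\sum_i(g_i-\bar g)^2$. This sum is distributed as $\theta\chi^2_{n-1}$ in both cases. Therefore
$$P_0(\hat K=1)\ge e^{-1}\bar P(\hat K=1).$$
The maximal error probability thus satisfies $\pi_n\ge(1-\pi_n)/e$. ∎

### 4.2 An estimator attaining the bound

For $\mathcal I\subset[n]=\{1,\dots,n\}$, let $\mu_{\mathcal I}$ be the mean of $\{\hat z_i:i\in\mathcal I\}$ with weights $\hat d_i^{-2}$. Let $\hat X_{\mathcal I}$ have rows $(\hat z_i-\mu_{\mathcal I})/\hat d_i$ for $i\in\mathcal I$, and put $\hat R_{\mathcal I}=\hat X_{\mathcal I}^T\hat X_{\mathcal I}$. Since
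$$w^T\hat R_{\mathcal I}w=\min_c\sum_{i\in\mathcal I}\hat d_i^{-2}(w^T\hat z_i-c)^2,$$
deleting an index cannot increase any eigenvalue.

Theorem 2 allows a few weights to be inaccurate. We deal with them by the filtering idea of Diakonikolas et al. (2019). Put $\gamma=L^{-1/12}$. Start with $\mathcal I=[n]$ and repeat the following $\lfloor\gamma n\rfloor$ times.

1. Let $k$ be the smaller of $r+1$ and the number of eigenvalues of $\hat R_{\mathcal I}$ above $1+\gamma$. Stop if $k=0$.
2. Let $u_1,\dots,u_k$ be the leading left singular vectors of $\hat X_{\mathcal I}$. Delete one index from $\mathcal I$, choosing $i$ with probability $k^{-1}\sum_{j\le k}u_{ji}^2$.

With the final $\mathcal I$, define
$$\hat K_\delta=\#\{j:\lambda_j(\hat R_{\mathcal I})>1+\gamma\}. \tag{7}$$

**Theorem 5.** *Let $\delta>0$ and $v>1+(1+\delta)(1+\sqrt\rho)$. For every $q>2$ and $M<\infty$,*
$$\sup_{\mathcal F(v,q,M)}P(\hat K_\delta\ne K)\to0.$$
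*Together with Theorem 3, this shows that the minimal signal strength under C1–C3 is $2+\sqrt\rho$ for every $q>2$ and $r\ge1$.*

**Proof.** Let $D$, $W$, $Q$ and $\chi$ be as in Theorem 1. Put $B_0=S^{-1}B/\sqrt{1+\delta}$. Up to a shift common to all $i$,
$$\hat z_i=\Gamma(z_i+n^{-1/2}B_0f_i). \tag{8}$$
Let $\mathcal B=\{i:|\hat\xi_i-\xi_i|>\gamma/8\}$ and $\mathcal G=\mathcal I\setminus\mathcal B$. Theorem 2 gives $\#\mathcal B=O_p(\gamma^4n)$. Also $\sum_id_i^{-2}\ge n\chi^2$, and all weights are at most one. By (5), with probability tending to one, the following hold at every stage of the deletion, whatever indices are deleted:
$$\|\Gamma-I\|\le L^{-2},\qquad\#\mathcal B\le\gamma^3n,\qquad\sum_{i\in\mathcal B}\hat d_i^{-2}\le\sum_{i\in\mathcal G}\hat d_i^{-2}. \tag{9}$$
We work on this event. A subscript set on a vector or matrix means that the entries or rows outside that set are replaced by zero.

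*No overestimation.* Suppose that a round begins with $\lambda_{K+1}(\hat R_{\mathcal I})>1+\gamma$. Then $k\ge K+1$, so the span of the leading $k$ eigenvectors contains a unit vector $w$ with $w^T\Gamma B_0=0$. The vector $t=\hat X_{\mathcal I}w$ lies in the span of $u_1,\dots,u_k$. It satisfies $|t|^2>1+\gamma$ and $\sum_{i\in\mathcal I}t_i/\hat d_i=0$. We have
$$|t_{\mathcal G}|^2=\min_c\sum_{i\in\mathcal G}\hat d_i^{-2}(w^T\hat z_i-c)^2+\frac{(\sum_{i\in\mathcal G}t_i/\hat d_i)^2}{\sum_{i\in\mathcal G}\hat d_i^{-2}}.$$
By (8) and $W\prec I$, the first term is at most
$$e^{\gamma/4}\sum_id_i^{-2}(w^T\Gamma z_i)^2\le e^{\gamma/4}\|\Gamma\|^2\le1+\gamma/2.$$
The numerator of the second term equals $(\sum_{i\in\mathcal I\cap\mathcal B}t_i/\hat d_i)^2$. By Cauchy–Schwarz and (9), that term is at most $|t_{\mathcal B}|^2$. Hence $|t|^2\le1+\gamma/2+2|t_{\mathcal B}|^2$, and
$$\sum_{j\le k}|(u_j)_{\mathcal B}|^2\ge\frac{|t_{\mathcal B}|^2}{|t|^2}\ge\frac\gamma8.$$

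Such a round therefore deletes an element of $\mathcal B$ with probability at least $\gamma/(8(r+1))$. Given the data, the expected number of such rounds is at most $8(r+1)\#\mathcal B/\gamma\le8(r+1)\gamma^2n$. If $\hat K_\delta>K$, then by monotonicity all $\lfloor\gamma n\rfloor$ rounds are of this kind. By Markov's inequality, this has probability $O(\gamma)$.

*No underestimation.* Let $K\ge1$. By (1),
$$B_0^TB_0\succeq\theta I_K,\qquad\theta=\frac{v-1}{1+\delta}>1+\sqrt\rho.$$
Let $F$ be the matrix with rows $f_i$, put $\eta=1/\log L$, and define
$$X=D^{-1}Z,\quad H=n^{-1/2}D^{-1}F,\quad e=n^{-1/2}D^{-1}\mathbf 1,$$
$$Q_\eta=((1+\eta)I-W)^{-1},\quad V=Q_\eta H,\quad\chi_\eta=n^{-1}\operatorname{tr}(D^{-2}Q_\eta).$$
Since $0\preceq Q-Q_\eta\preceq\eta Q^2$, equation (3) gives
$$1\ge\chi_\eta\ge\chi-(\eta+L^{-1})\operatorname{tr}Q^2/n.$$
By (4) and (5), there is a constant $c_0>0$ such that, with probability tending to one,
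$$\theta\chi_\eta^2-\chi_\eta\ge c_0. \tag{10}$$

We now use the independence of $F$ and $Z$. The matrix $D^{-1}Q_\eta D^{-1}$ has diagonal entries in $[0,1]$ and norm at most $1/\eta$. In $H^TV=n^{-1}F^TD^{-1}Q_\eta D^{-1}F$, its diagonal contributes $\chi_\eta I_K+o_p(1)$, by the von Bahr–Esseen inequality with exponent $\min(q/2,2)$. Its off-diagonal part contributes entries with second moments at most $2/(n\eta^2)$. Thus
$$H^TV=\chi_\eta I_K+o_p(1). \tag{11}$$
Let $P_B$ be the orthogonal projection onto the column space of $B_0$. Computing second moments given $Z$, and using (4), we obtain
$$\|H\|+\|V\|=O_p(1),\qquad\|P_BX^TV\|+|V^Te|=O_p\big(1/(\eta\sqrt n)\big). \tag{12}$$

Rosenthal's inequality gives $E|V_{ij}|^q\le C(\eta\sqrt n)^{-q}$. The complement of the final set $\mathcal G$ has at most $2\gamma n$ elements. Regardless of how this set depends on the data, Hölder's inequality gives
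$$\|V-V_{\mathcal G}\|_F^2\le(2\gamma nr)^{1-2/q}\Big(\sum_{i,j}|V_{ij}|^q\Big)^{2/q}=O_p(\gamma^{1-2/q}\eta^{-2})=o_p(1).$$
Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $\mathcal G$ and orthogonal to $e$. Then $\Pi V=V_{\mathcal G}-e_{\mathcal G}e^TV_{\mathcal G}/|e_{\mathcal G}|^2$, and $|e_{\mathcal G}|^2\ge\chi^2-2\gamma$. It follows that $\|\Pi V-V\|=o_p(1)$.

For a unit vector $a\in\mathbb R^K$, put $x=\Pi Va$. Note that $V^TWV=(1+\eta)V^TV-H^TV$. By (11) and (12), uniformly in $a$,
$$H^Tx=\chi_\eta a+o_p(1),\qquad|P_BX^Tx|=o_p(1),\qquad|X^Tx|^2=(1+\eta)|x|^2-\chi_\eta+o_p(1).$$
Consequently,
$$\begin{aligned}|X^Tx+B_0H^Tx|^2&=|(I-P_B)X^Tx|^2+|P_BX^Tx+B_0H^Tx|^2\\&\ge|X^Tx|^2-|P_BX^Tx|^2+\big(\sqrt\theta\,|H^Tx|-|P_BX^Tx|\big)_+^2\\&=(1+\eta)|x|^2+\theta\chi_\eta^2-\chi_\eta+o_p(1).\end{aligned}$$
No upper bound on $B_0$ is used here. By (10), with probability tending to one, the last expression exceeds $(1+\eta)|x|^2$ for every unit $a$. In particular, $\Pi V$ has rank $K$.

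Finally, put $\hat x_i=\hat d_ix_i/d_i$ for $i\in\mathcal I$. Since $x$ is supported on $\mathcal G$, we have $|\hat x|^2\le e^{\gamma/4}|x|^2$. Since $\sum_ix_i/d_i=0$, equation (8) gives
$$\hat X_{\mathcal I}^T\hat x=\Gamma(X^Tx+B_0H^Tx).$$
The min–max principle now yields
$$\lambda_K(\hat R_{\mathcal I})\ge(1-L^{-2})^2e^{-\gamma/4}(1+\eta)>1+\gamma$$
for large $n$, because $\gamma=o(\eta)$. Hence $\hat K_\delta\ge K$. ∎

**Summary of Method.** Standardize the variables, solve the convex program (6), delete at most $\gamma n$ observations by the rule above, and count eigenvalues as in (7). The only inputs besides the data are $r$ and $\delta$.

## 5 Conclusions

The level $1+\sqrt\rho$ depends on the errors being generated by independent variables. Under C1–C3, where the errors may be dependent, the minimal signal strength is larger by exactly one. This level is attained by reweighting the observations, and it cannot be attained by any function of the sample correlation matrix.

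The results are asymptotic, and the logarithmic tuning sequences were chosen for the proofs. We make no claim about finite-sample performance. The moment bound in Theorem 3 grows as $v$ approaches $2+\sqrt\rho$, so the exact threshold for one fixed $M$ is not determined here. A growing number of factors and serially dependent observations are also outside our results.

## Appendix

### A. Proof of Lemma 1

For $k\le\operatorname{rank}(Z)$, the product of the $k$ largest eigenvalues of $W$ is the squared norm of the $k$th compound matrix of $D^{-1}Z$:
$$\prod_{i\le k}\lambda_i(W)=\sup_{|w|=1}\sum_{\#T=k}\exp\Big(-2\sum_{i\in T}\xi_i\Big)\big((\wedge^kZ)w\big)_T^2.$$
This is log-convex in $\xi$. The case $k=1$ shows that $\{\xi:W\prec I\}$ is convex. Moreover, the ordered vector of logarithms of the nonzero eigenvalues at a convex combination of two points is weakly majorized by the same combination of the two ordered vectors. The function $s\mapsto\ell_j(e^s)$ is nondecreasing and convex, since its derivative is $g_j(e^s)$. Hence $\operatorname{tr}\ell_j(W)$ is convex in $\xi$.

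The derivative formula follows from $\partial_iW=-(E_{ii}W+WE_{ii})$, where $E_{ii}$ is the $i$th diagonal matrix unit. The function $2(e^s-s)$ is strictly convex and coercive, $\ell_j\ge0$, and $\ell_0(x)\to\infty$ as $x\to1$. So there is a unique minimizer, and it satisfies $d_i=1+[g_j(W)]_{ii}\ge1$. Inequality (2) holds because $2(e^s-s)$ has second derivative at least $2$ on $s\ge0$. ∎

### B. Proof of Theorem 1

Equation (3) is the first-order condition in Lemma 1. To prove (4) and (5), we add the observations one at a time and reoptimize all the weights each time.

Let $Z_m$ consist of the first $m$ rows of $Z$. At the minimizer of $\Phi_0(\cdot\,;Z_m)$, put $x_i=z_i/d_i$ and $A=(I_p-\sum_{i\le m}x_ix_i^T)^{-1}$. The first-order condition and the definition of $A$ give
$$d_i=1+x_i^TAx_i+L^{-1}|Ax_i|^2, \tag{13}$$
$$\operatorname{tr}A=p+\sum_{i\le m}x_i^TAx_i,\qquad\operatorname{tr}A^2=\operatorname{tr}A+\sum_{i\le m}|Ax_i|^2. \tag{14}$$
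By uniqueness of the minimizer, the terms in each sum are exchangeable. Define
$$\alpha_m=n^{-1}E\operatorname{tr}A,\qquad\beta_m=n^{-1}E\operatorname{tr}A^2,$$
so that $\alpha_0=\beta_0=p/n$. All estimates below are uniform in $1\le m\le n$.

**Step 1: Adding one observation.** Write $z=z_m$. Let $(\zeta,\log d)$ be a point in the domain of $\Phi_0(\cdot\,;Z_m)$, with $\zeta\in\mathbb R^{m-1}$. Put
$$X=\operatorname{diag}(e^{-\zeta_j})Z_{m-1},\qquad N=X^TX,$$
$$a=z^T(I-N)^{-1}z,\qquad b=z^T(I-N)^{-2}z,\qquad s=d^2-a>0.$$
The determinant lemma and the Sherman–Morrison formula give
$$\Phi_0\big((\zeta,\log d);Z_m\big)=\Phi_0(\zeta;Z_{m-1})+\psi(d;a,b),$$
where
$$\psi(d;a,b)=2d-\log(d^2-a)+\frac b{L(d^2-a)}.$$

From now on, $(\zeta,\log d)$ is the minimizer. Differentiating in $d$ gives $1/d=1/s+b/(Ls^2)$. Therefore
$$1\le d\le s\le d^2,\qquad b\le Ld^3. \tag{15}$$
Let $\kappa(a)$ be the nonnegative root of $\kappa^2+\kappa=a$. It is increasing, concave and 1-Lipschitz. By Sherman–Morrison and $d\le s$,
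$$x_m^TAx_m=\frac as\le\kappa(a),\qquad|Ax_m|^2=\frac{bd^2}{s^2}\le b. \tag{16}$$
The first inequality holds because $(a/s)^2+a/s=ad^2/s^2\le a$.

Let $\tilde\zeta$ minimize $\Phi_0(\cdot\,;Z_{m-1})$, and define $\tilde X,\tilde N,\tilde a,\tilde b$ with $\tilde\zeta$ in place of $\zeta$. The matrix $\tilde X$ is independent of $z$. Hence C2 gives
$$E\tilde a\le\frac{\alpha_{m-1}}{1+\delta},\qquad E\tilde b\le\frac{\beta_{m-1}}{1+\delta}. \tag{17}$$
Compare $(\zeta,\log d)$ with $(\tilde\zeta,\log d')$, and apply (2) at $\tilde\zeta$. For every $d'>\sqrt{\tilde a}$, this yields
$$|\zeta-\tilde\zeta|^2+\psi(d;a,b)\le\psi(d';\tilde a,\tilde b). \tag{18}$$

**Step 2: A preliminary bound.** Put $T=(1+\tilde a+\tilde b/L)^{1/2}$ and take $d'^2=\tilde a+T$. The right side of (18) is then at most $2\sqrt2T+T\le4T$. Also $\psi(d;a,b)\ge2d-2\log d\ge d$. Thus
$$|\zeta-\tilde\zeta|^2+d\le4T. \tag{19}$$
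Let $\tau_m=\alpha_m+\beta_m/L$. By (17), $ET^2\le1+\tau_{m-1}$. By (13) and (14),
$$(1-L^{-1})\operatorname{tr}A+L^{-1}\operatorname{tr}A^2=p+\sum_{i\le m}(d_i-1).$$
Since $L\ge2$, we get $\tau_m\le2p/n+8\sqrt{1+\tau_{m-1}}$. Induction on $m$ gives
$$\tau_m\le C,\qquad ET^2\le C,\qquad Ed^2\le C. \tag{20}$$

**Step 3: Removing the dependence of the weights on $z$.** Put $c=(q-2)/(6q+4)$ and $l=\lceil n^c\rceil$. Define
$$\mathcal E=\Big\{T^2\le L^3,\quad\max_{0\le k<l}\|\tilde X\tilde N^kz\|_\infty\le n^{-3c}\Big\}.$$
Since $\|\tilde X\|<1$, each coordinate of $\tilde X\tilde N^kz$ has the form $w^Tz$, with $|w|\le1$ and $w$ independent of $z$. By (20), C3 and a union bound,
$$P(\mathcal E^c)\le CL^{-3}+nlMn^{-q/2+3cq}\le CL^{-3}. \tag{21}$$

Work on $\mathcal E$. By (15) and (19), the quantities $d,s,b,\tilde b$ and $|z|^2\le\tilde a$ are bounded by powers of $L$, and $|\zeta-\tilde\zeta|\le2L^{3/4}$. Write $X=(I+\Delta)\tilde X$, with $\Delta$ diagonal. Then
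$$\|\Delta\|_F\le|\zeta-\tilde\zeta|e^{|\zeta-\tilde\zeta|}\le n^{o(1)},\qquad N-\tilde N=(X+\tilde X)^T\Delta\tilde X.$$
Both $X$ and $\tilde X$ have norm below one. Therefore, for $j<l$,
$$|(N-\tilde N)\tilde N^jz|\le2\|\Delta\|_F\,\|\tilde X\tilde N^jz\|_\infty\le n^{-3c+o(1)}.$$
Using $N^k-\tilde N^k=\sum_{j<k}N^{k-1-j}(N-\tilde N)\tilde N^j$, we obtain
$$\sum_{k<l}|z^T(N^k-\tilde N^k)z|\le n^{-c+o(1)}.$$
Now $a=\sum_{k\ge0}z^TN^kz$ and $b=\sum_{k\ge0}(k+1)z^TN^kz$, and all terms are nonnegative. The terms with $k\ge l$ contribute at most $b/l$ to $a$. Similarly, they contribute at most $\tilde b/l$ to $\tilde a$. Hence
$$|a-\tilde a|\le n^{-c+o(1)}. \tag{22}$$

Since $s\ge1$, we may now take $d'=d$ in (18). This gives
$$|\zeta-\tilde\zeta|^2+\frac b{Ls}\le\frac{\tilde b}{Ls}+n^{-c+o(1)}.$$
Thus, on $\mathcal E$,
$$b\le\tilde b+n^{-c+o(1)},\qquad|\zeta-\tilde\zeta|^2\le\tilde b/L+n^{-c+o(1)}. \tag{23}$$

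**Step 4: Closing the recursions.** By (13) and (19), each of $x_m^TAx_m$, $|Ax_m|^2$ and $|\zeta-\tilde\zeta|^2$ is at most $4LT$. By (20) and (21),
$$E[LT\,1_{\mathcal E^c}]\le CL^{-1/2}\to0.$$
Combining (14), (16), (17), (22) and (23) with Jensen's inequality gives
$$\alpha_m\le\rho+\kappa(\alpha_{m-1})+o(1),\qquad\beta_m\le\alpha_m+\frac{\beta_{m-1}}{1+\delta}+o(1).$$
Let $\alpha^*$ and $\beta^*$ be the maxima over $0\le m\le n$, which are finite by (20). The first recursion gives $\kappa(\alpha^*)^2=\alpha^*-\kappa(\alpha^*)\le\rho+o(1)$. Therefore
$$\alpha^*\le\rho+\sqrt\rho+o(1).$$
The second recursion then gives $\beta^*\le C$. For $m=n$, we have $\operatorname{tr}Q^2=\operatorname{tr}A^2+n-p$. Together with (20), this proves (4).

By (13) and (14) with $m=n$,
$$Ed=1+\alpha_n-p/n+(\beta_n-\alpha_n)/L\le1+\sqrt\rho+o(1).$$
Hence $E\chi\ge1/Ed\ge1/(1+\sqrt\rho)-o(1)$.

It remains to show that $\chi$ concentrates. The variable $\tilde\chi=n^{-1}\sum_{j<n}e^{-\tilde\zeta_j}$ does not depend on $z_n$, and $|\chi-\tilde\chi|\le n^{-1/2}|\zeta-\tilde\zeta|+1/n$. By the Efron–Stein inequality, symmetry and (23),
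$$\operatorname{Var}(\chi)\le nE(\chi-\tilde\chi)^2\le2\beta^*/L+o(1)\to0.$$
This proves (5). ∎

### C. Proof of Theorem 2

The rows of $S^{-1}B$ have norm at most one. By C3, the coordinates of $S^{-1}(y-\alpha)$ therefore have bounded $q$th moments. Each block has size of order $n/L^2$. By the von Bahr–Esseen inequality, for large $n$, each block variance has relative error at most $L^{-2}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to have this accuracy with probability at most $e^{-L^2/8}$. A union bound over the $p$ variables proves the claim about $\Gamma$.

We next show that, with probability tending to one,
$$\sup_{\xi'\ge0}|\Phi_1(\xi';\hat Z)-\Phi_1(\xi';Z)|\le Cn/L. \tag{24}$$
Replacing $\hat Z$ by $\hat Z\Gamma^{-1}$ multiplies each eigenvalue of the weighted matrix by $1+O(L^{-2})$. Since $0\le x\ell_1'(x)\le L$, the objective changes by at most $Cn/L$.

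The matrices $\hat Z\Gamma^{-1}$ and $Z$ differ by a matrix of rank at most $r+1$. Their squared Frobenius norms have expectations at most $p$, so both are at most $n^2$ with probability tending to one. By interlacing of singular values and monotonicity of $\ell_1$, replacing one matrix by the other changes the objective by at most $(r+1)\ell_1(n^2)\le CL^2$. This proves (24).

Let $\xi$ be as in Theorem 1, and put $\nu_i=\frac12\partial_i\Phi_1(\xi;Z)=[g_0(W)-g_1(W)]_{ii}$. On $[0,1)$,
$$0\le g_0(t)-g_1(t)\le\frac2{L(1-t)^2}.$$
Hence $0\le\nu_i\le d_i$ and $\sum_i\nu_i\le2\operatorname{tr}Q^2/L$.

By (24) and the definition of $\hat\xi$, we have $\Phi_1(\hat\xi;Z)\le\Phi_1(\xi;Z)+Cn/L$. Apply (2), and use $\hat\xi\ge0$ and $\log^2d\le d$ for $d\ge1$:
$$|\hat\xi-\xi|^2\le\frac{Cn}L+2\sum_i\nu_i\log d_i\le\frac{Cn}L+2\Big(\sum_i\nu_i\Big)^{1/2}\Big(\sum_id_i^2\Big)^{1/2}.$$
By (4), the right side is $O_p(nL^{-1/2})$. ∎
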